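# Negative ridge regression and the statistical limits of learning rate schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well gradient descent can compete with ridge regression when the ridge penalty may be negative. For nonnegative penalties, early stopping is known to match the ridge risk up to a constant on every well-specified problem. We show that oscillatory learning rates cannot extend this guarantee to negative penalties. On a Gaussian problem with $n$ samples, negative ridge has excess risk $O(\log n/n)$, while every predetermined schedule has excess risk $\Omega(1/\log n)$, whatever the number, size and sign of its steps. If the best of $M$ schedules may be selected after seeing the data, the worst-case ratio of the two risks is $1+n/\log(2M)$ up to logarithmic factors. It stays bounded exactly when $M$ is at least exponential in $n$. In contrast, the average of two predetermined runs suffices.

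## 1 Introduction

In overparameterized regression, the training algorithm is part of the statistical method. Gradient descent (GD) fits the leading principal directions of the data first, so stopping it early acts much like a ridge penalty. Ali et al. (2019) made this comparison quantitative. Wu et al. (2025) proved that GD *dominates* ridge regression: on every well-specified problem in their sub-Gaussian class and for every penalty $\lambda\ge0$, some stopping time has excess risk within a constant factor of the ridge risk.

The best penalty, however, need not be nonnegative. Many weak features add a nearly constant amount to all eigenvalues of the Gram matrix. This shrinks the estimator even when $\lambda=0$, and a negative penalty can undo the shrinkage (Kobak et al., 2020; Tsigler and Bartlett, 2023). Doing so requires overshooting the training labels, which GD with small steps never does.

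Large steps do overshoot, and a schedule that mixes large and small steps has as many free parameters as one wishes. This leads to a question raised in the concluding discussion of Wu et al. (2025): does GD with oscillatory learning rates dominate ridge regression when negative penalties are allowed?

We answer this question negatively and measure the size of the gap. The residual of GD is a polynomial with real roots, so its logarithm is concave between roots. The logarithm of the negative ridge residual is convex. A schedule can work around this mismatch by placing roots between well-separated eigenvalues. We show that it cannot do so when the eigenvalue gaps run through every scale down to the sampling fluctuation.

The paper makes three contributions:

1. We construct a Gaussian problem on which every predetermined schedule loses a factor $\Omega(n/\log^2n)$ to negative ridge. The bound covers negative steps, weight decay, heavy-ball momentum, and oracle selection among polynomially many checkpoints.
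2. We show that selection among $M$ schedules loses a factor $O(1+n/\log(2M))$, and we prove a lower bound that matches this up to logarithms for all $M$.
3. We show that the average of two predetermined runs approximates negative ridge to any accuracy.

### 1.1 Related Work

**Negative regularization.** Kobak et al. (2020) and Wu and Xu (2020) identify settings in which the optimal penalty is negative, and Tsigler and Bartlett (2023) give non-asymptotic bounds. Zhao (2026) shows that nonnegative shrinkage retains a constant bias in a common-spike model. That paper improves on negative ridge by running GD with an explicit negative shift. Ranade and Sahai (2026) observe that one very large full-batch step can succeed in a spiked model. A lower bound for shrinkage estimators therefore does not settle the question for general schedules; see also Remark 2.9.

**Large learning rates.** Steps beyond the stability threshold accelerate GD on quadratics (Young, 1953; Agarwal et al., 2021), on clustered spectra (Oymak, 2021; Kelner et al., 2022), and on convex functions (Altschuler and Parrilo, 2025). These results concern the number of iterations. We place no limit on that number and ask which risks can be reached.

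**Tools.** Our eigenvalue counting bound is in the spirit of Minami (1996) and Aizenman et al. (2017). We need it for arbitrary Borel sets, and we prove it by extending the great-circle argument of Kane (2011) to spheres. The upper bound uses the Bernstein–Szegő polynomials (Szegő, 1975, §2.6) and a variance calculation as in Maurey's sampling method (Pisier, 1981).

## 2 The risk of a learning rate schedule

This section sets up the comparison and states the lower bound. We use the following model throughout.

**Assumption 2.1.** The samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, are i.i.d. with $\mathbb E\,x_ix_i^T=\Sigma$ and $y_i=\langle w^*,x_i\rangle+\varepsilon_i$. The noise $\varepsilon_i\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $x_i$.

We call the problem *Gaussian* if $x_i\sim N(0,\Sigma)$. Let $X\in\mathbb R^{n\times d}$ be the design matrix and $K=XX^T/n$. The excess risk of $w$ is
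$$\mathcal E(w)=\|w-w^*\|_\Sigma^2=(w-w^*)^T\Sigma(w-w^*).$$

### 2.1 Ridge regression with a negative penalty

Whenever $K+\lambda I\succ0$, the ridge estimator is
$$\hat w_\lambda=\tfrac1nX^T(K+\lambda I)^{-1}y .$$
Its conditional risk and the variance part of that risk are
$$R_\lambda(X)=\mathbb E[\mathcal E(\hat w_\lambda)\mid X],\qquad V_\lambda(X)=\frac{\sigma^2}{n^2}\operatorname{tr}\big((K+\lambda I)^{-2}X\Sigma X^T\big)\le R_\lambda(X).$$
We set $R_\lambda(X)=\infty$ if $K+\lambda I$ is not positive definite. For $\lambda<0$ we can also write
$$\hat w_\lambda=\tfrac1nX^TK^{-1}\big(I-r(K)\big)y,\qquad r(\mu)=\frac{\lambda}{\mu+\lambda}. \tag{1}$$

### 2.2 Gradient descent with an arbitrary schedule

Starting from $w_{-1}=w_0=0$, consider
$$w_t=w_{t-1}-\eta_t\Big(\tfrac1nX^T(Xw_{t-1}-y)+\gamma w_{t-1}\Big)+\beta_t(w_{t-1}-w_{t-2}),\qquad t=1,\dots,T. \tag{2}$$

**Definition 2.2.** A *schedule* $\mathsf S$ consists of a length $T\ge0$, a weight decay $\gamma\ge0$, and coefficients of one of two kinds:

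- arbitrary real $\eta_t$, with all $\beta_t=0$;
- arbitrary $\eta_t>0$ and $\beta_t\ge0$.

Its output is $\hat w_{\mathsf S}=w_T$. It is *plain* if $\gamma=0$ and all $\beta_t=0$. A *menu* is a finite set of schedules. It may depend on $n$ and on the whole data distribution, but not on the sample.

**Proposition 2.3.** For every schedule there is a nonzero polynomial $P$, with only real roots, such that whenever $K\succ0$,
$$\hat w_{\mathsf S}=\tfrac1nX^T(K+\gamma I)^{-1}\big(I-P(K)\big)y. \tag{3}$$
For a plain schedule, $P(\mu)=\prod_t(1-\eta_t\mu)$.

*Proof.* See Appendix B.1. ∎

We call $P$ the *residual polynomial* of the schedule.

### 2.3 Gradient descent on a cascade of eigenvalues

**Definition 2.4.** Given integers $n$ and $m$ with $m/n$ small, set
$$\Delta=12\sqrt{m/n},\qquad J=\Big\lfloor\log_2\frac1{100\Delta}\Big\rfloor,\qquad k=J+m,\qquad a=(2J+2)^{-1/2}.$$
The *cascade problem* is the Gaussian problem with $\sigma=1$ and
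$$\Sigma=\operatorname{diag}\big(\underbrace{1+2^{-1},\dots,1+2^{-J}}_{\text{cascade}},\ \underbrace{1,\dots,1}_{\text{core: }m\text{ entries}},\ \underbrace{n^{-2},\dots,n^{-2}}_{\text{tail: }n^3\text{ entries}}\big).$$
The first $J+1$ coordinates of $w^*$ equal $a$, and the others are zero. In particular $\|w^*\|_\Sigma^2\le\sigma^2$.

**Theorem 2.5.** There are absolute constants $c,C>0$ such that the following holds for the cascade problem, for all positive integers $n,m$ with $\log_2n\le m\le cn$.

1. For $\lambda=-1+n^{-1/2}$, with probability at least $0.99$,
$$R_\lambda(X)\le Cm/n.$$
2. For every menu $\mathcal M$ with $|\mathcal M|\le e^m$, with probability at least $0.99$,
$$\min_{\mathsf S\in\mathcal M}\mathcal E(\hat w_{\mathsf S})\ge\frac{c}{\log(n/m)}.$$

*Proof.* See Appendices B.4–B.6. ∎

With $m=\lceil\log_2n\rceil$, the two risks are $O(\log n/n)$ and $\Omega(1/\log n)$. Hence GD does not dominate negative ridge, whichever schedule is chosen for the problem.

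The tail adds almost exactly $I$ to $K$. As a result, an accurate schedule must make
$$Q(s)=-\frac{s\,P(1+s)}{1+\gamma} \tag{4}$$
close to $1$ at the leading eigenvalues of $K-I$. Two propositions rule this out. The first says that a polynomial with real roots either misses a cascade eigenvalue, or is close to $1$ only on a small set near the core.

**Proposition 2.6.** Let $Q\ne0$ be a real polynomial with only real roots and $Q(0)=0$. Let $0<\kappa\le10^{-4}$, $J\ge3$, and $W=[1-2^{3-J},1+2^{3-J}]$.

1. If $Q$ has no root in $W$, then $\max_{j\le J}|Q(s_j)-1|>\kappa$ for all $s_1,\dots,s_J$ with $|s_j-1-2^{-j}|\le2^{-J}/100$.
2. If $Q$ has a root in $W$, then $A=\{s\in W:|Q(s)-1|\le\kappa\}$ has Lebesgue measure $|A|\le9\sqrt\kappa\,|W|$.

*Proof.* See Appendix B.2. ∎

The second says that a small set is very unlikely to contain many eigenvalues. It must hold for arbitrarily complicated sets, because the degree of $Q$ is unrestricted.

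**Proposition 2.7.** Let $K_0$ be a fixed symmetric $n\times n$ matrix and $z\sim N(0,I_n)$. Suppose that $K_0+zz^T/n$ almost surely has simple eigenvalues $\mu_i$, with unit eigenvectors $u_i$. For every Borel set $A\subset\mathbb R$, every $\tau>0$ and every $1\le q\le n$,
$$\Pr\Big(\#\{i:\mu_i\in A,\ |\langle u_i,z\rangle|\ge\tau\}\ge q\Big)\le\frac1{q!}\Big(\frac{n|A|}{\sqrt{2\pi}\,\tau}\Big)^q .$$

*Proof.* See Appendix B.3. ∎

**Remark 2.8.** Every prefix of a schedule is a schedule. Theorem 2.5 thus covers any predetermined hyperparameter sweep with at most $e^m$ checkpoints in total, even if an oracle picks the checkpoint with the smallest true risk. A sweep of polynomial size still loses a factor $\Omega(n/\log^2n)$. Random menus that are independent of the sample are covered by conditioning.

**Remark 2.9.** The usual spiked model does not give the theorem. Delete the $J$ cascade coordinates, so that $\Sigma w^*=w^*$. One step of size $1$ then returns the unbiased estimator $X^Ty/n$. Its expected excess risk is
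$$\frac{(\|w^*\|_\Sigma^2+1)\operatorname{tr}\Sigma^2+\|w^*\|_\Sigma^2}{n}=O(m/n).$$

## 3 Imitating negative ridge by gradient descent

This section shows that Theorem 2.5 is nearly sharp. The constructions need only Assumption 2.1, so the design need not be Gaussian.

### 3.1 Imitation by selecting a schedule

A residual polynomial cannot follow $r$ closely on an interval, but it can oscillate around $r$. Algorithm 1 produces such an oscillation with a random frequency.

---

**Algorithm 1** Random schedule for a negative penalty

**Input:** $\lambda<0$; numbers $|\lambda|<\mu_-<\mu_+<L$; a tolerance $\kappa>0$; an integer $N_1\ge1$.

1. Choose a polynomial $\rho$, positive on $[0,L]$, with $\rho(0)=1$ and $|\rho/(2r^2)-1|\le\kappa$ on $[\mu_-,\mu_+]$.
2. Substitute $\mu=L\sin^2(\theta/2)$, $\theta\in[0,\pi]$. Factor $\rho(\mu)=|h(e^{\mathrm i\theta})|^2$, where $h(\zeta)=\sum_lh_l\zeta^l$ has real coefficients, no zeros in $|\zeta|\le1$, and $h(1)=1$.
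3. Draw $N$ uniformly from $\{\deg h+1,\dots,\deg h+N_1\}$, and set $p_N(\mu)=\sum_lh_l\cos((N-l)\theta)$.

**Output:** the plain schedule that uses the step $1/|\lambda|$ once and the reciprocal of each root of $p_N$ twice.

---

**Proposition 3.1.** Algorithm 1 is well defined and all its steps are positive. On $[\mu_-,\mu_+]$, its residual polynomial is
$$P_N(\mu)=r(\mu)\big(1+e(\mu)\big)\big(1+\cos(2N\theta-2\psi(\theta))\big), \tag{5}$$
where $|e|\le\kappa$ and the functions $e,\psi$ do not depend on $N$.

*Proof.* See Appendix C.1. ∎

For large $N_1$, the cosines at distinct eigenvalues behave like independent centered errors. Selection can make these errors small in the directions that carry most of $y$. The remaining errors average out.

**Theorem 3.2.** Under Assumption 2.1, let $\lambda<0$ and $M\ge1$. There is a menu $\mathcal M$ of at most $M$ plain schedules with positive steps such that, with probability at least $0.9$, either $K+\lambda I$ is not positive definite or
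$$\min_{\mathsf S\in\mathcal M}\|\hat w_{\mathsf S}-\hat w_\lambda\|_\Sigma^2\le\frac{90\,\|y\|^2}{\sigma^2\log_2(2M)}\,V_\lambda(X).$$

*Proof.* See Appendix C.2. ∎

#### 3.1.1 Comparison with the lower bound

**Definition 3.3.** Let $\mathcal C_n(M)$ be the infimum of the numbers $F$ with the following property. For every Gaussian problem with $\|w^*\|_\Sigma^2\le\sigma^2$, every $\lambda<0$, and every $t>0$ with $\Pr(R_\lambda(X)\le t)\ge0.9$, some menu of at most $M$ schedules satisfies
$$\Pr\Big(\min_{\mathsf S\in\mathcal M}\mathcal E(\hat w_{\mathsf S})\le Ft\Big)\ge\tfrac12 .$$

We use quantiles because the pole of a negative ridge estimator can make its unconditional expected risk infinite.

**Corollary 3.4.** There are absolute constants $c,C>0$ such that, with $m=\lceil\log M+\log_2n\rceil$,
$$c\,\frac{n/m}{\log(n/m)}\ \le\ \mathcal C_n(M)\ \le\ C\Big(1+\frac n{\log(2M)}\Big).$$
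The upper bound always holds, and the lower bound holds when $1\le m\le cn$. In particular, $\mathcal C_n(M_n)$ stays bounded as $n\to\infty$ if and only if $\log M_n=\Omega(n)$.

*Proof.* The lower bound is Theorem 2.5 with $t=Cm/n$.

For the upper bound, Markov's inequality and a union bound show that four events hold together with probability at least $0.6$: $R_\lambda(X)\le t$, $\mathcal E(\hat w_\lambda)\le10t$, $\|y\|^2\le20n\sigma^2$, and the conclusion of Theorem 3.2. Now use $V_\lambda\le R_\lambda$ and $\mathcal E(w)\le2\mathcal E(\hat w_\lambda)+2\|w-\hat w_\lambda\|_\Sigma^2$. ∎

**Table 1.** Worst-case ratio of the GD risk to the negative ridge risk.

| Number of schedules | Lower bound | Upper bound |
|---|---|---|
| $1$ | $\Omega(n/\log^2n)$ | $O(n)$ |
| $n^{\Theta(1)}$ | $\Omega(n/\log^2n)$ | $O(n/\log n)$ |
| $\exp(n^\delta)$, $0<\delta<1$ | $\Omega(n^{1-\delta}/\log n)$ | $O(n^{1-\delta})$ |
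| $\exp(n/u)$, $u$ a large constant | $\Omega(u/\log u)$ | $O(u)$ |

### 3.2 Imitation by averaging two schedules

It is a folklore fact that every real polynomial is the average of two polynomials with real roots. Averaging therefore removes the obstruction behind Theorem 2.5.

**Proposition 3.5.** Under Assumption 2.1, let $\lambda<0$ and $\kappa>0$. There are two plain schedules $\mathsf S_\pm$, with real steps that do not depend on the sample, such that with probability at least $0.99$, either $K+\lambda I$ is not positive definite or
$$\big\|\tfrac12(\hat w_{\mathsf S_+}+\hat w_{\mathsf S_-})-\hat w_\lambda\big\|_\Sigma^2\le\kappa^2\sigma^{-2}\|y\|^2\,V_\lambda(X).$$

*Proof.* See Appendix C.3. ∎

## 4 Conclusion

No predetermined learning rate schedule makes GD dominate negative ridge regression. Dominance is restored by selecting among exponentially many schedules, or by averaging two. Our bounds on the risk ratio differ by at most a factor $O(\log^2n)$, and we have not optimized constants. The hard problem depends on $n$, and the upper bounds do not control the length of the schedules. Rules that compute their steps from the sample with unlimited precision, such as exact line search, are outside the lower bound.

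## A Notation and standard facts for the proofs

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\mathbb S^q$ for the unit sphere in $\mathbb R^{q+1}$. A standard Gaussian matrix has i.i.d. $N(0,1)$ entries.

**Fact A.1** (Davidson and Szarek, 2001). The singular values of a standard Gaussian $N\times q$ matrix $Z$, $q\le N$, lie within $\sqrt q+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$. Taking $t=\sqrt q$ gives, for $q\le N/16$,
$$\|Z^TZ/N-I\|\le5\sqrt{q/N}\quad\text{with probability at least }1-2e^{-q/2}.$$

**Fact A.2** (Bézout; see Bochnak et al., 1998, §11.5). A system of $N$ polynomial equations of degree at most $2$ in $N$ real variables has at most $2^N$ solutions with nonsingular Jacobian.

**Fact A.3** (Fejér–Riesz; see Szegő, 1975, §1.2). A strictly positive cosine polynomial equals $|h(e^{\mathrm i\theta})|^2$ for some real polynomial $h$ with no zeros in the closed unit disk.

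**Fact A.4** (Kronecker–Weyl). If $\pi,\theta_1,\dots,\theta_q$ are linearly independent over $\mathbb Q$, then the sequence $(2N\theta_1,\dots,2N\theta_q)_{N\ge1}$ is equidistributed modulo $2\pi$.

## B Proof of the lower bound

### B.1 Proof of Proposition 2.3 (real roots)

By induction on (2), formula (3) holds at time $t$ with $P_{-1}=P_0=1$ and
$$P_t(\mu)=\big(1+\beta_t-\eta_t(\mu+\gamma)\big)P_{t-1}(\mu)-\beta_tP_{t-2}(\mu).$$
Since $P_t(-\gamma)=1$, the polynomial is nonzero. If all $\beta_t=0$, then $P_T=\prod_t(1-\eta_t(\mu+\gamma))$, which has only real roots.

Otherwise all $\eta_t>0$. The monic polynomials $\tilde P_t=P_t/\prod_{l\le t}(-\eta_l)$ satisfy $\tilde P_0=1$, $\tilde P_1=\mu+\gamma-1/\eta_1$, and
$$\tilde P_t=\Big(\mu+\gamma-\frac{1+\beta_t}{\eta_t}\Big)\tilde P_{t-1}-\frac{\beta_t}{\eta_t\eta_{t-1}}\tilde P_{t-2},\qquad t\ge2.$$
So $\tilde P_T$ is the characteristic polynomial of a real symmetric tridiagonal matrix, with off-diagonal entries $\sqrt{\beta_t/(\eta_t\eta_{t-1})}$. Its roots are real. ∎

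### B.2 Proof of Proposition 2.6 (where $Q$ can be flat)

**Lemma B.1.** Let $Q$ and $\kappa$ be as in Proposition 2.6. Suppose that $|Q-1|\le\kappa$ at three points $t_1<t_2<t_3$, and that $[t_1,t_3]$ contains no root. If some root is within distance $\ell$ of every point of $[t_1,t_3]$, then
$$(t_2-t_1)(t_3-t_2)\le8\kappa\ell^2 .$$

*Proof.* Let $\phi=\log|Q|$, and let $\zeta_l$ be the roots of $Q$. On $[t_1,t_3]$,
$$\phi''(s)=-\sum_l(s-\zeta_l)^{-2}\le-\ell^{-2}.$$
Hence $\phi(t_2)$ exceeds the linear interpolant of $\phi$ at $t_1,t_3$ by at least $(t_2-t_1)(t_3-t_2)/(2\ell^2)$. Since $|\phi|\le2\kappa$ at the three points, this excess is at most $4\kappa$. ∎

**Part 1.** Let $d_0$ be the distance from $1$ to the nearest root. Then $2^{3-J}<d_0\le1$, because $Q(0)=0$. Let $j$ be the smallest integer with $2^{-j}\le d_0/2$. It satisfies $1\le j\le J-2$ and $2^{-j}>d_0/4$.

The points $s_{j+2}<s_{j+1}<s_j$ lie in the root-free interval $(1,1+d_0)$. Their two gaps are at least $d_0/17$ and $d_0/9$. If $|Q-1|\le\kappa$ at all three points, Lemma B.1 with $\ell=2d_0$ gives $1/153\le32\kappa$. This contradicts $\kappa\le10^{-4}$.

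**Part 2.** Remove the roots of $Q$ from $W$. Each remaining interval $I$ has a root as an endpoint. If $|A\cap I|>0$, then $A\cap I$ contains three points whose two gaps are at least $|A\cap I|/3$. Lemma B.1 with $\ell=|I|$ gives $|A\cap I|^2\le72\kappa|I|^2$. Take square roots and sum over $I$. ∎

### B.3 Proof of Proposition 2.7 (counting eigenvalues)

Write $K(z)=K_0+zz^T/n$. On the open set $\Omega$ where its spectrum is simple, the eigenvalues $\mu_1>\dots>\mu_n$ are smooth functions of $z$, and
$$\nabla\mu_i=\tfrac2n\langle u_i,z\rangle u_i. \tag{6}$$
For a set $S\subset\{1,\dots,n\}$ of size $q$, let $\mu_S=(\mu_i)_{i\in S}$. By Markov's inequality, it suffices to prove
$$Y:=\mathbb E\sum_{|S|=q}\ \prod_{i\in S}\mathbf 1_A(\mu_i)\,|\langle u_i,z\rangle|\ \le\ \frac1{q!}\Big(\frac{n|A|}{\sqrt{2\pi}}\Big)^q. \tag{7}$$

**Step 1: a deterministic bound on a sphere.** Fix a matrix $G\in\mathbb R^{n\times(q+1)}$. For $\omega\in\mathbb S^q$ with $G\omega\in\Omega$, let $\mathcal J_S(\omega)$ be the absolute Jacobian of the map $\omega\mapsto\mu_S(G\omega)$ from $\mathbb S^q$ to $\mathbb R^q$. Set $\mathcal J_S=0$ elsewhere.

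Fix $t=(t_1>\dots>t_q)$. Suppose that $\mu_S(G\omega)=t$ and $\mathcal J_S(\omega)>0$. Then $\omega$ solves
$$\|\omega\|^2=1,\qquad\det\big(t_lI-K(G\omega)\big)=0\quad(l=1,\dots,q).$$
The perturbation has rank one, so these equations have degree at most $2$ in $\omega$. Near this solution, the $l$-th determinant equals $t_l$ minus the corresponding eigenvalue, times a smooth nonvanishing factor. The solution is therefore nonsingular.

Moreover, $\omega$ and $t$ determine $S$. By Fact A.2, there are at most $2^{q+1}$ such pairs $(S,\omega)$ for each $t$. The decreasing tuples in $A^q$ have measure $|A|^q/q!$, so the area formula gives
$$\sum_{|S|=q}\int_{\mathbb S^q}\mathbf 1\{\mu_S(G\omega)\in A^q\}\,\mathcal J_S(\omega)\,d\omega\le2^{q+1}\frac{|A|^q}{q!}. \tag{8}$$

**Step 2: averaging over the sphere.** Now let $G$ be standard Gaussian, and fix $\omega$. Then $z=G\omega\sim N(0,I_n)$. The restriction $G'$ of $G$ to $\omega^\perp$ is a standard Gaussian $n\times q$ matrix independent of $z$. With $U_S=(u_i)_{i\in S}$, formula (6) gives
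$$\mathcal J_S(\omega)=|\det(U_S^TG')|\prod_{i\in S}\tfrac2n|\langle u_i,z\rangle| .$$
Given $z$, the matrix $U_S^TG'$ is standard Gaussian of size $q\times q$. Its absolute determinant is distributed as a product of independent $\chi_1,\dots,\chi_q$ variables, with mean $2^{q/2}\Gamma(\frac{q+1}2)/\sqrt\pi$. The area of $\mathbb S^q$ is $2\pi^{(q+1)/2}/\Gamma(\frac{q+1}2)$.

The expectation of the left side of (8) is thus $2(2\pi)^{q/2}(2/n)^qY$. This proves (7). ∎

### B.4 Spectral structure of the cascade problem

By Definition 2.4,
$$100\Delta\le2^{-J}<200\Delta,\qquad a^{-2}\le\log_2(n/m),\qquad k\le2m. \tag{9}$$
We take the constant $c$ in Theorem 2.5 small enough that $J\ge3$, that $m$ and $n$ exceed the absolute constants needed below, and that
$$m/n\le c_1a^2. \tag{10}$$
Here $c_1\le0.04$ is an absolute constant fixed in Appendix B.6. Condition (10) can be met because $(m/n)\log_2(n/m)\to0$ as $m/n\to0$. Note that $\Delta\le1/800$.

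Split $X=[X_h,X_t]$ into its first $k$ columns and the tail, and split vectors in $\mathbb R^d$ likewise. Let $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_k)$ be the leading block of $\Sigma$, and put
$$\hat\Lambda=\tfrac1nX_h^TX_h,\qquad B=\tfrac1nX_hX_h^T,\qquad E=\tfrac1nX_tX_t^T-I .$$
Then $K=I+B+E$.

The tail gives $K$ a density on the symmetric matrices. So almost surely $K$ is positive definite and has simple spectrum. Write its eigenvalues as $1+s_1>\dots>1+s_n$, and choose unit eigenvectors $u_i$ as functions of $K$.

Let $z$ be column $J+1$ of $X$, the core column that carries signal. Put $\tau=10^{-3}\sqrt{n/m}$. Call an index $i\in\{J+1,\dots,k\}$ *visible* if
$$|\langle u_i,z\rangle|\ge\tau\quad\text{and}\quad|\langle u_i,y\rangle|\ge a\tau .$$

**Lemma B.2.** There is an event $\mathcal G$ of probability at least $0.995$ on which:

- **(a)** $\|E\|\le5/n$ and $\|\hat\Lambda-\Lambda\|+\|E\|\le\Delta$;
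- **(b)** $|s_i-\Lambda_i|\le\Delta$ for all $i\le k$;
- **(c)** $\sum_{i\le k}\langle u_i,\varepsilon\rangle^2\le4m$;
- **(d)** $|\langle u_j,y\rangle|\ge a\sqrt n/2$ for all $j\le J$;
- **(e)** at least $m/2$ indices are visible.

*Proof.* **Parts (a)–(c).** Fact A.1 gives $\|E\|\le5/n$ and
$$\|\hat\Lambda-\Lambda\|\le\tfrac32\cdot5\sqrt{k/n}\le11\sqrt{m/n},$$
except with probability $2e^{-n/2}+2e^{-k/2}$. This proves (a), which also implies $\frac12I\preceq\hat\Lambda\preceq2I$. The nonzero eigenvalues of $B$ are those of $\hat\Lambda$, so (b) follows from Weyl's inequality. The sum in (c) has law $\chi_k^2$ and exceeds $2k$ with probability at most $2/k$.

**Eigenvectors.** Assume (a). For $i\le k$ let $v_i=X_h^Tu_i/\sqrt n$. From $(B+E)u_i=s_iu_i$ we obtain
$$\|v_i\|^2=s_i-u_i^TEu_i\in[0.997,2],\qquad(\hat\Lambda-s_iI)v_i=-X_h^TEu_i/\sqrt n .$$
Consequently,
$$\|(\Lambda-s_iI)v_i\|\le2\Delta. \tag{11}$$

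**Part (d).** Let $j\le J$. By (b) and (9), every $l\le k$ with $l\ne j$ satisfies $|\Lambda_l-s_j|\ge2^{-\min(l,j)}/3$. So (11) gives $\sum_{l\ne j}v_{jl}^2\le(6\Delta2^J)^2\le0.0036$, and hence $|v_{jj}|\ge0.99$. Also,
$$\sum_{l\le J+1,\ l\ne j}(\Lambda_l-s_j)^{-2}\le9\sum_{l\le J}4^l\le12\cdot4^J .$$
By Cauchy–Schwarz and (11),
$$\sum_{l\le J+1,\ l\ne j}|v_{jl}|\le2\sqrt{12}\,\Delta2^J\le0.07 .$$
Therefore $|\langle u_j,Xw^*\rangle|=\sqrt n\,|\langle v_j,w_h^*\rangle|\ge0.9a\sqrt n$. By (c) and (10), $|\langle u_j,\varepsilon\rangle|\le2\sqrt m\le0.4a\sqrt n$. This proves (d).

**Part (e).** Let $J<i\le k$. For $l\le J$ we have $|\Lambda_l-s_i|\ge99\Delta$. By (11), the cascade part of $v_i$ has norm at most $2/99$. Its core part therefore has norm at least $0.99$.

By rotation invariance, we may represent the $n\times m$ block of core columns as $X'O$. Here $X'$ is standard Gaussian, and $O$ is an independent Haar orthogonal matrix. Condition on $X'$, the other columns, and $\varepsilon$. This fixes $K$, all $u_i$, and whether (a) holds.

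Now $z=X'\omega$ with $\omega$ uniform on $\mathbb S^{m-1}$. Under (a), $\|X'^Tu_i\|\ge0.99\sqrt n$. A coordinate of $\omega$ has density at most $\sqrt{m/(2\pi)}$, so $\langle u_i,z\rangle$ has conditional density at most $\frac12\sqrt{m/n}$. The same bound holds for $\langle u_i,y\rangle/a$, which differs from $\langle u_i,z\rangle$ by a conditionally fixed number.

Thus $i$ fails to be visible with conditional probability at most $0.002$. By Markov's inequality, (e) fails with conditional probability at most $0.004$. The remaining failure probabilities sum to at most $0.001$ for large $m$. ∎

### B.5 Proof of Theorem 2.5, part 1 (risk of negative ridge)

Assume Lemma B.2(a). Put $\delta=n^{-1/2}$ and $D=\delta I+E$, so that $\frac\delta2I\preceq D\preceq\frac{3\delta}2I$. Then $K+\lambda I=B+D\succ0$. Its inverse $H$ satisfies
$$\|H\|\le2/\delta,\qquad\|BH\|=\|I-DH\|\le4 .$$
Let $\Pi$ be the orthogonal projection onto the range of $X_h$. The nonzero eigenvalues of $B$ are at least $\frac12$, so $\|H\Pi\|=\|\Pi H\|\le8$. The vector $f=X_hw_h^*$ lies in this range and has $\|f\|^2\le n$. Hence $\|Hf\|^2\le64n$.

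On the first $k$ coordinates,
$$X_h(\hat w_{\lambda,h}-w_h^*)=BHy-f=BH\varepsilon-DHf .$$
Since $BH$ has rank $k$, the conditional mean square of this vector is at most $16k+144$. As $\Lambda\preceq3\hat\Lambda$, these coordinates contribute at most $3(16k+144)/n$ to $R_\lambda(X)$.

The tail contributes
$$n^{-3}\,\mathbb E\big[(Hy)^T(I+E)Hy\mid X\big]\le2n^{-3}(64n+4n^2)=O(1/n).$$
Since $k\le2m$, the total is $O(m/n)$. ∎

### B.6 Proof of Theorem 2.5, part 2 (risk of gradient descent)

**Lemma B.3.** On $\mathcal G$, every schedule satisfies
$$\sum_{i\le k}\big(Q(s_i)-1\big)^2\langle u_i,y\rangle^2\le1500\big(n\,\mathcal E(\hat w_{\mathsf S})+m\big),$$
where $Q$ is defined in (4).

*Proof.* Write $\hat w_{\mathsf S}=X^T\alpha/n$ as in (3), and let $R=\mathcal E(\hat w_{\mathsf S})$. The tail part of $R$ is $n^{-3}\alpha^T(I+E)\alpha$. Therefore $\|\alpha\|^2\le2n^3R$, and so $\|E\alpha\|^2\le50nR$. Since $\hat\Lambda\preceq2\Lambda$, we also have $\|X_h(\hat w_{\mathsf S,h}-w_h^*)\|^2\le2nR$.

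Project the identity
$$(K-I)\alpha-y=X_h(\hat w_{\mathsf S,h}-w_h^*)+E\alpha-\varepsilon$$
onto $u_1,\dots,u_k$. By Lemma B.2(c), the projection of the right side has squared norm at most $3(52nR+4m)$. The $i$-th coordinate of the left side is
$$\Big(\frac{s_i\big(1-P(1+s_i)\big)}{1+\gamma+s_i}-1\Big)\langle u_i,y\rangle=\frac{1+\gamma}{1+\gamma+s_i}\big(Q(s_i)-1\big)\langle u_i,y\rangle .$$
The first factor on the right is at least $\frac13$, because $\gamma\ge0$ and $0<s_i\le2$. ∎

**The main proof.** Let $\kappa\le10^{-4}$ be an absolute constant, chosen in Step 2, and set $c_1=10^{-11}\kappa^2$. Fix one schedule. By Proposition 2.3, its polynomial $Q$ satisfies the hypotheses of Proposition 2.6. Neither $Q$ nor the set $A$ defined there depends on the sample. We bound the probability of
$$\mathcal F=\mathcal G\cap\{\mathcal E(\hat w_{\mathsf S})\le c_1a^2\}.$$

**Step 1: small risk forces $Q$ to be flat.** On $\mathcal F$, Lemma B.3 and (10) give
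$$\sum_{i\le k}\big(Q(s_i)-1\big)^2\langle u_i,y\rangle^2\le3000\,c_1a^2n .$$
By Lemma B.2(d), it follows that $|Q(s_j)-1|\le\kappa$ for all $j\le J$. The number of visible indices with $|Q(s_i)-1|>\kappa$ is at most
$$\frac{3000\,c_1a^2n}{\kappa^2a^2\tau^2}=0.03\,m .$$
By Lemma B.2(b), all core values $s_i$ lie in $W$. So by (e), at least $q=\lceil m/4\rceil$ visible indices have $s_i\in A$.

**Step 2: flatness is unlikely.** If $Q$ has no root in $W$, then $\mathcal F$ is empty by Proposition 2.6(1), Lemma B.2(b) and (9).

If $Q$ has a root in $W$, then Proposition 2.6(2) and (9) give $|A|\le C_2\sqrt{\kappa m/n}$ with $C_2$ absolute. Condition on all columns of $X$ except $z$, and apply Proposition 2.7 to the set $1+A$. Using $q!\ge(q/e)^q$,
$$\Pr(\mathcal F)\le\Big(\frac{e\,n|A|}{\sqrt{2\pi}\,\tau q}\Big)^q\le\big(C_3\sqrt\kappa\big)^q,$$
where $C_3$ is absolute. Choose $\kappa$ so that $C_3\sqrt\kappa\le e^{-8}$. Then $\Pr(\mathcal F)\le e^{-2m}$ in both cases.

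**Step 3: the union bound.** The event $\mathcal G$ is the same for all schedules. Hence, with probability at least $0.995-e^me^{-2m}\ge0.99$, every schedule in the menu has
$$\mathcal E(\hat w_{\mathsf S})>c_1a^2\ge\frac{c_1}{\log_2(n/m)}.\qquad∎$$

## C Proof of the imitation results

### C.1 Proof of Proposition 3.1 (an oscillating residual)

Extend $2r^2$ from $[\mu_-,\mu_+]$ to a positive continuous function on $[0,L]$ that equals $1$ at $0$. Approximate it uniformly by a polynomial, and rescale so that the value at $0$ is $1$. This gives $\rho$. Fact A.3 gives $h$, and we choose its sign so that $h(1)=1$.

On the closed unit disk, $h$ has an analytic logarithm that is real on $[-1,1]$. Thus $h(e^{\mathrm i\theta})=\sqrt{\rho(\mu)}\,e^{\mathrm i\psi(\theta)}$ with $\psi$ continuous and $\psi(0)=\psi(\pi)=0$. It follows that
$$p_N(\mu)=\operatorname{Re}\Big(e^{\mathrm iN\theta}\,\overline{h(e^{\mathrm i\theta})}\Big)=\sqrt{\rho(\mu)}\,\cos\big(N\theta-\psi(\theta)\big).$$

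Since $N>\deg h$ and $h_0\ne0$, the function $p_N$ is a polynomial of degree $N$ in $\cos\theta=1-2\mu/L$. It has $p_N(0)=1$. The phase $N\theta-\psi(\theta)$ runs from $0$ to $N\pi$, so $p_N$ has $N$ distinct roots in $(0,L)$.

All steps are therefore positive. The residual polynomial is $(1+\mu/\lambda)p_N^2=p_N^2/r$, which is (5) with $e=\rho/(2r^2)-1$. ∎

### C.2 Proof of Theorem 3.2 (selection)

Choose $|\lambda|<\mu_-<\mu_+$ such that
$$\Pr\big(K+\lambda I\succ0\ \text{ and }\ \operatorname{spec}K\not\subset[\mu_-,\mu_+]\big)\le0.01. \tag{12}$$
Call a sample *regular* if $\operatorname{spec}K\subset[\mu_-,\mu_+]$. For a regular sample, let $\mu_1,\dots,\mu_q$ be the distinct eigenvalues of $K$, with spectral projections $\Pi_j$. Put
$$g_j=\frac{r(\mu_j)}{n\mu_j}X^T\Pi_jy,\qquad V_j=\frac{\operatorname{tr}(\Pi_jX\Sigma X^T)}{n^2(\mu_j+\lambda)^2}.$$
Then $\sum_jV_j=V_\lambda(X)/\sigma^2$. Since $\mu_j>|\lambda|$, we have $|r(\mu_j)|/\mu_j\le1/(\mu_j+\lambda)$. This and Cauchy–Schwarz give
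$$\|g_j\|_\Sigma^2\le V_j\|\Pi_jy\|^2,\qquad\Big(\sum_j\|g_j\|_\Sigma\Big)^2\le\sigma^{-2}\|y\|^2V_\lambda(X). \tag{13}$$
By (1) and (3), a plain schedule with residual polynomial $P$ satisfies
$$\hat w_\lambda-\hat w_{\mathsf S}=\sum_j\Big(\frac{P(\mu_j)}{r(\mu_j)}-1\Big)g_j. \tag{14}$$

Set
$$b=\max\{2,\log_2(M/4)\},\qquad\kappa=\frac1{2\sqrt b},\qquad\Phi=\frac{\|y\|^2V_\lambda(X)}{\sigma^2b}.$$
Because $\log_2(2M)\le b+3\le\frac52b$, it suffices to reach squared distance $36\Phi$ from $\hat w_\lambda$. If $\Phi=0$, all $g_j$ have zero $\Sigma$-norm and every schedule does so. We assume $\Phi>0$ below.

For a schedule from Algorithm 1, put $\theta_j=2\arcsin\sqrt{\mu_j/L}$ and $\xi_j=\cos(2N\theta_j-2\psi(\theta_j))$. By (5), the coefficient in (14) is within $2\kappa$ of $\xi_j$. So (13) gives
$$\|\hat w_\lambda-\hat w_{\mathsf S}\|_\Sigma\le\Big\|\sum_j\xi_jg_j\Big\|_\Sigma+\sqrt\Phi. \tag{15}$$

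**Step 1: the phases become independent.** Fix a regular sample and integers $l_0,\dots,l_q$, not all zero. The function $l_0\pi+\sum_jl_j\theta_j$ is analytic in $L>\mu_+$. In its expansion in powers of $L^{-1/2}$, the constant term is $l_0\pi$. The odd coefficients are nonzero multiples of $\sum_jl_j\mu_j^{i+1/2}$, $i\ge0$. By the Vandermonde determinant, the function is not identically zero.

Hence $\pi,\theta_1,\dots,\theta_q$ are rationally independent for all but countably many $L$. By Fubini's theorem, we can fix one $L>\mu_+$ for which this holds for almost every regular sample.

Run Algorithm 1 independently $M$ times with this $L$ and the same $h$. By Fact A.4, for almost every regular sample, the $M\times q$ array of values $\xi_j$ converges in law as $N_1\to\infty$. In the limit, its entries are independent copies of $\cos U$, with $U$ uniform on $[0,2\pi]$.

**Step 2: selection in the limiting array.** Let $t_j=b\|\Pi_jy\|^2/\|y\|^2$, so that $\sum_jt_j=b$. Call a row *acceptable* if $\xi_j^2\le1/t_j$ for every $j$ with $t_j>2$.

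If $b=2$, every row is acceptable. Otherwise $M=4\cdot2^b$. For $t>2$,
$$\Pr(\cos^2U\le1/t)\ge\tfrac2\pi t^{-1/2}\ge2^{-t}.$$
So a row is acceptable with probability at least $2^{-b}$. In both cases, an acceptable row exists with probability at least $1-e^{-4}$.

Given that one exists, the entries of the first acceptable row are independent and symmetric. They satisfy $\mathbb E\xi_j^2\le1/t_j$ whenever $t_j>0$. For $t_j>2$ this holds by definition, and for $t_j\le2$ it holds because $\mathbb E\cos^2U=\frac12$. Indices with $t_j=0$ have $g_j=0$. By (13),
$$\mathbb E\Big\|\sum_j\xi_jg_j\Big\|_\Sigma^2=\sum_j\mathbb E\xi_j^2\,\|g_j\|_\Sigma^2\le\sum_{j:\,t_j>0}\frac{V_j\|\Pi_jy\|^2}{t_j}\le\Phi .$$
By Markov's inequality, with probability at least $1-e^{-4}-\frac1{25}>0.94$, some row satisfies
$$\Big\|\sum_j\xi_jg_j\Big\|_\Sigma<5\sqrt\Phi. \tag{16}$$

**Step 3: fixing the menu.** The arrays in which some row satisfies (16) form an open set. By Step 1 and the portmanteau theorem, for almost every regular sample, the probability that no row satisfies (16) has limit superior at most $0.06$ as $N_1\to\infty$.

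By Fatou's lemma, there is a finite $N_1$ for which the joint probability of a regular sample and a failing menu is at most $0.07$. By Fubini's theorem, some fixed menu attains this bound over the sample alone. When (16) holds, (15) gives squared distance at most $36\Phi$. Adding the probability in (12) completes the proof. ∎

### C.3 Proof of Proposition 3.5 (averaging)

Choose $\mu_\pm$ as in (12). By the Weierstrass theorem, there is a polynomial $F$ with $F(0)=1$ and $|F/r-1|\le\kappa$ on $[\mu_-,\mu_+]$. Take $N>\deg F$, and set
$$P_\pm(\mu)=F(\mu)\pm u\,\mu(\mu-1)\cdots(\mu-N+1).$$

For large $u$, each $P_\pm$ alternates in sign at the $N+1$ points $-\frac12,\frac12,\dots,N-\frac12$. It therefore has $N$ real roots. Since $P_\pm(0)=1$, each is the residual polynomial of a plain schedule.

The average of $P_+$ and $P_-$ is $F$. Averaging (14) over the two schedules and applying (13) gives the claim for every regular sample. ∎
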